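# Conditional Gradient Method for Pseudo-Convex Problems in Arbitrary Norms: The Optimal Dimension-Free Rate Is 1/log k

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a pseudo-convex function over a compact convex set $D$ under Condition A, a one-sided quadratic bound on curvature, measured in an arbitrary norm. Both properties are assumed on the enlarged set $D+\rho(D-D)$, and the gradient at a solution is assumed bounded. No quasar-convexity is required. For every $\rho>1$, we construct a conditional gradient method that queries only feasible points and has error $O(1/\log k)$ after $k$ oracle calls, independently of the dimension and the norm. For $\rho\ge6$, the method needs no parameters. We prove that this rate is optimal among all randomized methods, already on the cube. We also prove that a dimension-free rate exists if and only if $\rho\ge1$.

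**Keywords** Pseudo-convex function · Conditional gradient method · Condition A · Affine invariance · Oracle complexity · Rate of convergence

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60 · 65K05

## 1 Introduction

The conditional gradient method (CGM) of Frank and Wolfe [1] needs no norm. For a convex objective, its error after $k$ steps is $O(C/k)$, where $C$ is an affine-invariant curvature constant [2]. Thus, one algorithm has the same guarantee on balls, cubes and simplices of every dimension. For gradients that are Hölder continuous of order $\nu$, the rate is $O(k^{-\nu})$ [3].

In [4], Gabidullina sought to carry the rate $O(1/k)$ over to pseudo-convex functions satisfying Condition A of [5]. Her theorem has an additional hypothesis, labelled (c4): there is $\theta>0$ such that
$$\theta\,(f(x_k)-f^*)\le\langle \nabla f(x_k),x_k-x^*\rangle$$
at all iterates. This is now called quasar-convexity, here imposed along the trajectory. Pseudo-convexity gives no lower bound on $\theta$. It therefore remains to determine what pseudo-convexity and Condition A guarantee by themselves, and whether the guarantee can be independent of the geometry, as it is for convex functions.

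Let us review the closest work. In [6], the rate $O(1/(\theta^2k))$ is proved for CGM on smooth quasar-convex problems. In [7], the Frank–Wolfe gap of a general smooth objective is shown to decrease as $O(1/\sqrt k)$, but a small gap does not bound the error of a pseudo-convex function. In [8], CGM is analyzed for a class of quasi-convex functions on strongly convex sets, under a lower bound on the gradient norm.

Normalized gradient methods have polynomial dimension-free rates for quasi-convex functions [9–11]. They rely on Euclidean geometry and handle constraints by projection. They exploit only the fact that a sublevel set contains a small ball. On the cube with the norm $\ell_\infty$, this fact alone gives no dimension-free rate, even for Lipschitz convex functions [12]. Cutting-plane methods apply in every norm, but their cost grows with the dimension. To our knowledge, no bound on the objective error that is independent of both the dimension and the norm was known for smooth pseudo-convex functions.

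The main contributions of this paper are the following. Suppose that $D$ is compact and convex, that $f$ is pseudo-convex and satisfies Condition A with curvature $C$ on $D+\rho(D-D)$, and that its directional derivatives at a solution are bounded by $\gamma$.

1. For $\rho\ge6$, a parameter-free, affine-invariant recursive CGM has error at most $(9+o(1))C/\log_2k+24\gamma/k$ after $k$ oracle calls (Theorem 3.1). It evaluates $f$ and its gradient only on $D$.
2. A refinement attains the rate $O(1/\log k)$ for every $\rho>1$, and a slower dimension-free rate for $\rho=1$ (Theorems 4.1 and 4.2).
3. On a cube of dimension $4(k+1)$, every randomized method has worst-case error $\Omega(C/\log k)$, even when the assumptions hold on the whole space (Theorem 5.1).
4. For $\rho<1$, no method has any dimension-free rate, even in the Euclidean norm (Theorem 5.2). This covers the case in which Condition A is assumed only on $D$, as in [4].

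We treat general moduli of smoothness as well. In the Hölder case with $\rho>1$, the optimal rate is $(\log k)^{-\nu}$, which is the convex rate of CGM with $k$ replaced by $\log k$. These results concern guarantees valid for all norms. They do not improve the polynomial rates available in Euclidean geometry.

The method rests on the following observation. A gradient certifies that $f$ is large on a half-space. Two such half-spaces leave a wedge uncovered, and Condition A shows that $f$ is almost as large on the thin part of the wedge. A conditional gradient step supplies a second half-space for which this yields a deeper cut. We apply this operation recursively.

The resulting trees of chords are inspired by the trees and martingales used by James [13] and Pisier [14] to study smooth norms. Section 4 borrows the idea of working over the hull of earlier vertices from simplicial decomposition [15]. The lower bounds build on the resisting oracles of [12] and on smoothing a maximum of linear functions, as done for convex problems in [16].

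Section 2 fixes the assumptions. Section 3 presents the recursive method, and Section 4 refines it for small $\rho$. Section 5 proves the lower bounds. Section 6 concludes.

## 2 Definitions and Preliminaries

We consider the problem
$$f^*=\min_{x\in D}f(x),\tag{1}$$
where $D\subset\mathbb R^n$ is compact, convex and not a single point. The gradient of $f$ is denoted by $g$. Put
$$Q=D-D,\qquad D_r=D+rQ,\qquad |d|=\inf\{t>0:\ d\in tQ\}.$$
Then $|\cdot|$ is a norm on the span of $Q$, and $D_r+tQ=D_{r+t}$ for $r,t\ge0$.

For $u\in\mathbb R^n$, let $v(u)$ be any minimizer of $\langle u,\cdot\rangle$ over $D$. For $x\in D$, the Frank–Wolfe gap is
$$G(u,x)=\langle u,x-v(u)\rangle\ge0 .$$
It is sublinear in $u$. An *oracle call* is one evaluation of the pair $(f,g)$ or one computation of $v(u)$.

**Definition 2.1** (*pseudo-convexity* [17]) A differentiable function $f$ is pseudo-convex on a convex set $S$ if, for $x,z\in S$, the inequality $\langle g(x),z-x\rangle\ge0$ implies $f(z)\ge f(x)$.

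**Definition 2.2** (*Condition A* [4, 5]) Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(0)=0$. We say that $f$ satisfies Condition A on $S$ with modulus $\omega$ if
$$f(\alpha x+(1-\alpha)y)\ge\alpha f(x)+(1-\alpha)f(y)-\alpha(1-\alpha)\,\omega(|x-y|)\tag{2}$$
for all $x,y\in S$ and $\alpha\in[0,1]$.

The original definition has $\mu\tau(x,y)$ in place of $\omega(|x-y|)$, for a symmetric function $\tau$. If it holds with $\tau(x,y)=\|x-y\|^{1+\nu}$ for *some* norm in which $D$ has diameter $R$, then (2) holds with $\omega(t)=\mu(Rt)^{1+\nu}$. In particular, a gradient that is $L$-Lipschitz in any norm gives $\omega(t)=Ct^2$ with $C=LR^2/2$.

Dividing (2) by $1-\alpha$ and letting $\alpha\to1$, we obtain
$$f(y)\le f(x)+\langle g(x),y-x\rangle+\omega(|y-x|),\qquad x,y\in S.\tag{3}$$

In Sections 2–4, we assume the following for a number $\rho\ge0$, called the *margin*.

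**(A1)** $f$ is differentiable on an open set containing $D_\rho$ and is pseudo-convex on $D_\rho$.

**(A2)** $f$ satisfies Condition A on $D_\rho$ with modulus $\omega$.

**(A3)** Some solution $x^*$ of (1) satisfies $\langle g(x^*),x-x^*\rangle\le\gamma$ for all $x\in D$.

For $x\in D$ and $0\le\sigma<1$, define
$$H(x,\sigma,u)=\{z:\ \langle u,x-z\rangle\le\sigma G(u,x)\}.$$
For $u\ne0$, this is the smallest half-space with inner normal $u$ that contains $x+\sigma(D-x)$. For $u=0$, it is the whole space.

**Definition 2.3** (*cutter*) Let $\mathcal C$ be a procedure that maps each $x\in D$ to a vector $\mathcal C(x)$ and evaluates $(f,g)$ only on $D$. Let $0\le r\le\rho$. We call $\mathcal C$ a $(\sigma,E,r)$-*cutter* if
$$f(z)\ge\ell-E\qquad\text{for all }z\in H(x,\sigma,\mathcal C(x))\cap D_{\rho-r},\tag{4}$$
where $\ell$ is the least value of $f$ found during the call. Its *cost* is the largest number of oracle calls it makes.

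We refer to $\sigma$ as the depth, $E$ as the loss and $r$ as the reach. Inequality (4) remains true if $\ell$ is replaced by the least value found during any longer computation containing the call.

By pseudo-convexity, $\mathcal C(x)=g(x)$ is a $(0,0,0)$-cutter of cost 1. Our aim is to bring the depth close to 1 while keeping the loss small.

## 3 Recursive Algorithm and Its Convergence

The first procedure deepens a cutter by calling it twice, with one conditional gradient step in between.

**Procedure 1** (binary step). The data are a cutter $\mathcal C$ of depth $\sigma$, a number $0<\delta\le(1-\sigma)/2$ and a point $x\in D$.

*Step 1.* Compute $u_1=\mathcal C(x)$, $v_1=v(u_1)$ and $G_1=\langle u_1,x-v_1\rangle$. If $G_1=0$, return $u_1$.

*Step 2.* Set $x'=x+\dfrac{2\delta}{1-\sigma}(v_1-x)$. Compute $u_2=\mathcal C(x')$, $v_2=v(u_2)$ and
$$G_2=\langle u_2,x-v_2\rangle,\qquad P=\langle u_2,x-v_1\rangle .$$
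If $P\ge G_2/2$, return $u_2$.

*Step 3.* Set $e=v_1-\frac34v_2-\frac14x$, $\alpha=-\langle u_1,e\rangle$ and $\beta=\langle u_2,e\rangle$. Return $u=u_1/\alpha+u_2/\beta$.

**Lemma 3.1** (Deepening by two calls) *If $\mathcal C$ is a $(\sigma,E,r)$-cutter of cost $N$ and $r+6\delta\le\rho$, then Procedure 1 is a*
$$\bigl(\sigma+\delta,\ E+\tfrac14\omega(6\delta),\ r+6\delta\bigr)\text{-cutter}$$
*of cost at most $2N+2$.*

***Proof*** The point $x'$ lies in $D$, and the bound on the cost is clear. If $G_1=0$, the set $H(x,\sigma,u_1)$ does not depend on $\sigma$, so Step 1 returns a correct answer.

Otherwise, write $H_1=H(x,\sigma,u_1)$ and $H_2=H(x',\sigma,u_2)$. Since
$$(1-\sigma)x'+\sigma v_2=x+2\delta(v_1-x)+\sigma(v_2-x),$$
we have
$$H_1=\{z:\langle u_1,x-z\rangle\le\sigma G_1\},\qquad H_2=\{z:\langle u_2,x-z\rangle\le\sigma G_2+2\delta P\}.$$
By hypothesis, $f\ge\ell-E$ on $(H_1\cup H_2)\cap D_{\rho-r}$. If $P\ge G_2/2$, then $H_2\supset H(x,\sigma+\delta,u_2)$, so Step 2 returns a correct answer.

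Suppose now that $G_1>0$ and $P<G_2/2$. Then $e\in Q$, and
$$\alpha=G_1-\tfrac34\langle u_1,x-v_2\rangle\ge\tfrac14G_1>0,\qquad \beta=\tfrac34G_2-P>\tfrac14G_2\ge0 .$$
Take $z\in H(x,\sigma+\delta,u)\cap D_{\rho-r-6\delta}$ and put
$$a=\frac{\langle u_1,x-z\rangle-\sigma G_1}{\alpha},\qquad b=\frac{\langle u_2,x-z\rangle-\sigma G_2-2\delta P}{\beta}.$$
Sublinearity gives $G(u,x)\le G_1/\alpha+G_2/\beta$. Using also $G_2-2P\le2\beta$, we get
$$a+b\le\delta\frac{G_1}{\alpha}+\delta\frac{G_2-2P}{\beta}\le4\delta+2\delta=6\delta .$$

If $a\le0$ or $b\le0$, then $z\in H_1\cup H_2$, and so $f(z)\ge\ell-E$. Otherwise, $z-ae\in H_1$ and $z+be\in H_2$. Both points belong to $D_{\rho-r}$, their distance is at most $6\delta$, and $z$ lies between them. Hence (2) gives $f(z)\ge\ell-E-\frac14\omega(6\delta)$. □

Once the depth is close to 1, a few conditional gradient steps of unit length solve the problem.

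**Lemma 3.2** (Unit steps along deep cuts) *Let $\mathcal C$ be a $(1-\eta,E,r)$-cutter with $r+2\eta\le\rho$. Starting from any $x_0\in D$, compute*
$$x_{j+1}=v(\mathcal C(x_j)),\qquad j=0,\dots,J-1.\tag{5}$$
*Then the least value $\ell$ found satisfies*
$$\ell-f^*\le E+\omega(2\eta)+\frac{\eta\gamma}{2^J-1}.$$

***Proof*** Write $u_j=\mathcal C(x_j)$ and $\varphi_j=\langle g(x^*),x_j-x^*\rangle$. By the optimality of $x^*$ and (A3), $0\le\varphi_j\le\gamma$. Consider the points
$$z_j=x^*+\eta(x_j-x_{j+1})+\eta(x^*-x_{j+1})\in x^*+2\eta Q\subset D_{\rho-r}.$$
Since $x_{j+1}$ minimizes $\langle u_j,\cdot\rangle$ over $D$,
$$\langle u_j,x_j-z_j\rangle=\langle u_j,x_j-x^*\rangle-\eta G(u_j,x_j)-\eta\langle u_j,x^*-x_{j+1}\rangle\le(1-\eta)G(u_j,x_j).$$
Thus $z_j\in H(x_j,1-\eta,u_j)$. Inequalities (4) and (3) yield
$$\ell-E\le f(z_j)\le f^*+\eta(\varphi_j-2\varphi_{j+1})+\omega(2\eta).$$
Average these inequalities with weights proportional to $2^j$. The claim follows from
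$$\sum_{j=0}^{J-1}2^j(\varphi_j-2\varphi_{j+1})=\varphi_0-2^J\varphi_J\le\gamma.\qquad\square$$

**Algorithm** (recursive CGM)

*Step 0.* Choose $x_0\in D$ and set $K=1$.

*Step 1.* Let $\mathcal C_0=g$. For $i=1,\dots,K-1$, let $\mathcal C_i$ be Procedure 1 applied to $\mathcal C_{i-1}$, with $\sigma=(i-1)/K$ and $\delta=1/K$.

*Step 2.* Perform $K$ steps (5) from $x_0$ with $\mathcal C=\mathcal C_{K-1}$.

*Step 3.* Increase $K$ by one and go to Step 1.

At any time, the output $\hat x$ is the best point at which $f$ has been evaluated.

**Theorem 3.1** (Dimension-free rate of convergence) *Let (A1)–(A3) hold with $\rho\ge6$. Let $k\ge6$, and let $K$ be the largest integer with $3K2^K\le k$, so that $K=(1-o(1))\log_2k$. After $k$ oracle calls,*
$$f(\hat x)-f^*\le K\,\omega(6/K)+\frac{24\gamma}{k}.$$
*If $\omega(t)=Ct^2$, then*
$$f(\hat x)-f^*\le\frac{9C}{K}+\frac{24\gamma}{k}.$$

***Proof*** Consider the phase with index $K$. The condition $\delta\le(1-\sigma)/2$ holds at each level of Step 1. By Lemma 3.1, the cutter $\mathcal C_{K-1}$ has

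- depth $1-1/K$,
- loss $\frac{K-1}{4}\omega(6/K)$,
- reach $6-6/K$,
- cost at most $3\cdot2^{K-1}-2$.

The phase therefore uses at most $3K2^{K-1}$ calls. The first $K$ phases together use at most $3K2^K\le k$ calls.

Lemma 3.2 with $\eta=1/K$ and $J=K$ gives
$$f(\hat x)-f^*\le\frac{K-1}{4}\omega(6/K)+\omega(2/K)+\frac{2\gamma}{K2^K}.$$
The first two terms sum to at most $K\omega(6/K)$. For $\omega(t)=Ct^2$, their sum is $C(9K-5)/K^2\le9C/K$. Finally, $k<3(K+1)2^{K+1}\le12K2^K$, which bounds the last term. □

***Remark 3.1*** (Adaptivity) The algorithm uses no norm and no knowledge of $\omega$ or $\gamma$. It performs no line search and stores $O(K)$ vectors. With consistent tie-breaking in $v(\cdot)$, it commutes with affine changes of coordinates. It uses gradients only through their directions, and function values only to select the output.

## 4 Refinement of the Algorithm for Small Margins

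Procedure 1 spends six units of reach per unit of depth. We now bring this ratio arbitrarily close to 1, at the price of a larger but fixed number of recursive calls.

**Procedure 2** (chain step). The data are an integer $m\ge6$, a number $\delta>0$, a cutter $\mathcal C$ of depth $\sigma$ with $\delta/m\le\sigma\le1-\delta$, and a point $x\in D$. Set $y_0=x$. For $j=1,\dots,m^2$, perform Steps 1–3.

*Step 1.* Let $\mathcal P_j$ be the set of convex combinations of $y_0,\dots,y_{j-1}$ whose coefficients are multiples of $m^{-3}$. For each $p\in\mathcal P_j$, compute
$$x_p=x+\frac{(1-1/m)\delta}{1-\sigma}(p-x),\qquad u_p=\mathcal C(x_p),\qquad q_p=\Bigl(1-\frac1m\Bigr)p+\frac1m v(u_p).$$

*Step 2.* By linear programming, find weights $\lambda_p\ge0$ with sum 1 such that
$$\sum_p\lambda_p\langle u_p,y_i-q_p\rangle\ge0,\qquad i=0,\dots,j-1.\tag{6}$$
Set $w_j=\sum_p\lambda_pu_p$ and $y_j=v(w_j)$.

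*Step 3.* If $G(w_j,x)=0$, return $w_j$. Otherwise, rescale $w_j$ so that $G(w_j,x)=1$.

After the last round, return $u=w_1+\dots+w_{m^2}$.

**Lemma 4.1** (Deepening with almost no excess reach) *Let $\mathcal C$ be a $(\sigma,E,r)$-cutter of cost $N$, and let $r+(1+1/m)\delta\le\rho$. Then Procedure 2 is well defined and is a*
$$\bigl(\sigma+(1-3/m)\delta,\ E+\omega(2\delta),\ r+(1+1/m)\delta\bigr)\text{-cutter}$$
*of cost at most $B_mN$, where $B_m=3m^2(m^3+1)^{m^2}$.*

***Proof*** The points $x_p$ lie in $D$. The cost bound follows from $|\mathcal P_j|\le(m^3+1)^{m^2}$. Put $\sigma_0=\sigma-\delta/m\ge0$.

*Part 1: the weights exist.* Let $y=\sum_{i<j}\pi_iy_i$ be a convex combination. The integers $\lfloor m^4\pi_i/(m-1)\rfloor$ have sum at least $m^4/(m-1)-m^2\ge m^3$. Decrease them to nonnegative integers $n_i$ with sum $m^3$, and set $p=m^{-3}\sum_in_iy_i\in\mathcal P_j$.

Since $(1-1/m)n_i/m^3\le\pi_i$, we can write $y=(1-1/m)p+y'/m$ with $y'\in D$. Hence
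$$\langle u_p,y-q_p\rangle=\tfrac1m\langle u_p,y'-v(u_p)\rangle\ge0 .$$
So every $y$ in the hull admits such a $p$. The minimax theorem for matrix games now gives (6).

*Part 2: one cut serves all earlier vertices.* We claim that, for $i<j$,
$$z\in D_{\rho-r},\quad\langle w_j,x-z\rangle\le\sigma_0G(w_j,x)+\delta\langle w_j,x-y_i\rangle\quad\Longrightarrow\quad f(z)\ge\ell-E.\tag{7}$$
The statement is unaffected by rescaling, so we use $w_j$ as defined in Step 2. The identity
$$(1-\sigma)x_p+\sigma v(u_p)=x+\sigma_0(v(u_p)-x)+\delta(q_p-x)$$
shows that
$$H(x_p,\sigma,u_p)=\{z:\langle u_p,x-z\rangle\le\sigma_0G(u_p,x)+\delta\langle u_p,x-q_p\rangle\}.$$
By (6) and the sublinearity of $G$, a point $z$ as in (7) satisfies the $\lambda$-average of these inequalities. It therefore satisfies at least one of them, which proves (7).

Taking $i=0$ in (7) shows that an early return in Step 3 is correct.

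*Part 3: the final cut.* The new depth is $\sigma'=\sigma_0+(1-2/m)\delta$. Take $z\in H(x,\sigma',u)\cap D_{\rho-r-(1+1/m)\delta}$, and define $t_j$ by
$$\langle w_j,x-z\rangle=\sigma_0+\delta t_j .$$
Since $G(u,x)\le m^2$, we have $\sum_jt_j\le m^2-2m$. If some $t_j\le0$, then (7) with $i=0$ gives $f(z)\ge\ell-E$.

Suppose that all $t_j>0$. Then at least $m$ indices satisfy $t_j\le1-1/m$, for otherwise the sum would exceed $(m^2-m)(1-1/m)=(m-1)^2$. Choose such indices $j_1<\dots<j_m$, put $j_0=0$, and set
$$d_s=y_{j_{s-1}}-y_{j_s}+\tfrac1m(y_{j_m}-x),\qquad z_s=z+\delta d_s,\qquad s=1,\dots,m .$$
Then $\sum_sd_s=0$ and $|d_s|\le1+1/m$. In particular, $z_s\in D_{\rho-r}$.

For $j=j_s$, we have $\langle w_j,x-y_j\rangle=1$ and $\langle w_j,x-y_{j_m}\rangle\le1$. Therefore
$$\langle w_j,x-z_s\rangle\le\sigma_0+\delta t_j+\delta\Bigl(\langle w_j,x-y_{j_{s-1}}\rangle-1+\frac1m\Bigr)\le\sigma_0+\delta\langle w_j,x-y_{j_{s-1}}\rangle .$$
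By (7), $f(z_s)\ge\ell-E$ for every $s$. Apply (3) to the pairs $(z,z_s)$ and average over $s$. The linear terms cancel, and we obtain $f(z)\ge\ell-E-\omega(2\delta)$. □

**Theorem 4.1** (Rate for every margin greater than 1) *Let (A1)–(A3) hold with $\rho>1$. Choose integers $m\ge6$ and $K\ge2$ with*
$$\frac{m+1}{m-3}+\frac8K\le\rho .$$
*There is a method, depending only on $m$ and $K$ and evaluating $(f,g)$ only on $D$, that makes at most $5KB_m^{2K}$ oracle calls and finds $\hat x\in D$ with*
$$f(\hat x)-f^*\le2K\omega(6/K)+\frac{2\gamma}{K2^K}.$$

***Proof*** Let $\delta=1/K$. Apply Procedure 1 once to $g$. This gives depth $\delta$, reach $6\delta$ and cost at most 4. Then apply Procedure 2 as long as the depth is at most $1-\delta$.

Each application adds at least $\delta/2$ to the depth, and the depth stays below 1. So there are at most $2K-2$ applications, and the final depth is $1-\eta$ with $0<\eta<\delta$. The total reach is at most $6\delta+(m+1)/(m-3)\le\rho-2\eta$.

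Now use Lemma 3.2 with $J=K$. The losses sum to at most
$$\tfrac14\omega(6\delta)+(2K-2)\omega(2\delta)+\omega(2\delta)\le2K\omega(6\delta).$$
The number of calls is at most $K(4B_m^{2K}+1)$. □

For fixed $\rho>1$, we may fix $m$. A budget of $k$ calls then allows $K$ of order $\log k$.

**Theorem 4.2** (The critical margin) *Let (A1)–(A3) hold with $\rho=1$. For each integer $K\ge10$, there is a method, depending only on $K$ and evaluating $(f,g)$ only on $D$, that makes $\exp(O(K^3\ln K))$ oracle calls and finds $\hat x\in D$ with*
$$f(\hat x)-f^*\le K\omega(9/K)+\frac{9\gamma}{K}.$$

***Proof*** Take $m=K$ and $\delta=1/K$. Apply Procedure 1 once and Procedure 2 exactly $K-7$ times. The depth never exceeds $1-\delta$. The resulting cutter has cost at most $4B_K^{K-7}$, and its reach is
$$\frac6K+\frac{(K-7)(K+1)}{K^2}<1 .$$
Its depth is $1-\eta$ with $\eta=(9K-21)/K^2\le9/K$.

Call this cutter once, at any $x_0\in D$. The point $z=x^*+\eta(x_0-x^*)$ lies in $D$ and in the returned half-space. By (4) and (3),
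$$\ell-\tfrac14\omega(6/K)-(K-7)\omega(2/K)\le f(z)\le f^*+\eta\gamma+\omega(\eta),$$
which gives the claim. □

## 5 Lower Complexity Bounds

In this section, a *method* may be randomized and knows $D$ completely. It evaluates $f$ and all its derivatives at $k$ adaptively chosen points of $\mathbb R^n$, and then outputs $\hat x\in D$.

We call $\omega$ *regular* if it is positive for $t>0$, the ratio $\omega(t)/t$ is nondecreasing and tends to zero as $t\to0$, and $\omega(t)/t^2$ is nonincreasing. Examples are $\omega(t)=Ct^{1+\nu}$ with $0<\nu\le1$.

The hard functions consist of a smooth well surrounded by an almost flat region. The gradients in that region reveal the position of the well only a few symbols at a time.

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=-1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. Write $[b]=\{1,\dots,b\}$.

**Lemma 5.1** (Hiding a well) *Let $b\ge2$, $N\ge2b(k+1)$, $\beta>0$ and $D\subset S\subset\mathbb R^n$. Suppose that:*

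*(a) $a_{ij}$, for $i\in[N]$ and $j\in[b]$, are linear functions with $\sum_ja_{ij}=0$ for each $i$;*

*(b) for each $\xi\in[b]^N$, $w_\xi$ is a convex $C^\infty$ function on $\mathbb R^n$ with bounded first and second derivatives, and $\min_Dw_\xi\le-1$;*

*(c) each set $U_\xi=\{x\in S:w_\xi(x)<0\}$ is bounded, and $a_{i\xi_i}\ge2\beta$ on $U_\xi$ for all $i$.*

*Then there are convex $C^\infty$ functions $h_\xi$, with bounded first and second derivatives, such that for all $\varepsilon,\kappa>0$ the functions $f_\xi=\varepsilon(\chi(h_\xi)+\kappa h_\xi)$ have the following properties:*

1. *$f_\xi$ is pseudo-convex on $\mathbb R^n$.*
2. *On $S$, $f_\xi$ and its gradient coincide with $\varepsilon F_\xi$ and its gradient, where $F_\xi=\chi(w_\xi)+\kappa h_\xi$. Moreover, $h_\xi=w_\xi$ near each point of $U_\xi$.*
3. *Every method has expected error at least $\varepsilon/2$ on some $f_\xi$.*

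***Proof*** *Part 1: construction.* Let $\psi$ be a convex even $C^\infty$ function with $\psi(t)=|t|$ for $|t|\ge1$. Put
$$\Phi(s,t)=\tfrac12\bigl(s+t+\psi(s-t)\bigr).$$
This function is convex and nondecreasing in each argument, and its first and second derivatives are bounded. It satisfies $\Phi(s,t)\ge\max\{s,t\}$, with equality when $|s-t|\ge1$.

Write $\phi(x)=(1+\|x\|_2^2)^{1/2}$. Choose $W$ and $R_0$ such that $|w_\xi|\le W$ and $\phi\le R_0-1$ on every $U_\xi$. Let $\mathcal B=\{\phi\le R_0+1\}$. Define
$$h^{N+1}_\xi=w_\xi,\qquad h^i_\xi=\Phi\bigl(A_i(\beta-a_{i\xi_i}),\,h^{i+1}_\xi\bigr),\qquad h_\xi=\Phi\bigl(A_0(\phi-R_0),\,h^1_\xi\bigr).$$
The constants do not depend on $\xi$. We choose $A_N,\dots,A_1$, in this order, so that
$$A_i\beta>W+1,\qquad A_i\beta>1+\max_\xi\max_{\mathcal B}h^{i+1}_\xi .$$
We then choose $A_0>W+1$ so that $A_0(\phi-R_0)>h^1_\xi+1$ outside $\mathcal B$ for all $\xi$. This is possible because each $h^1_\xi$ grows at most linearly.

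The functions $h_\xi$ are convex and $C^\infty$, have bounded first and second derivatives, and satisfy $h_\xi\ge w_\xi$. Since $t\mapsto\chi(t)+\kappa t$ has a positive derivative, property 1 follows.

On $U_\xi$, the first argument of every $\Phi$ is less than $w_\xi-1$. So $h_\xi=w_\xi$ near each point of $U_\xi$. On $S\setminus U_\xi$, we have $h_\xi\ge w_\xi\ge0$, and both $\chi$ and $\chi'$ vanish at these values. This proves property 2. It also shows that
$$\min_Df_\xi\le-\varepsilon,\qquad f_\xi\ge0\ \text{ on }S\setminus U_\xi.\tag{8}$$

*Part 2: what a query reveals.* Suppose that $a_{i\xi_i}(x)\le0$. If $x\notin\mathcal B$, then $h_\xi=A_0(\phi-R_0)$ near $x$. If $x\in\mathcal B$, then $h^i_\xi=A_i(\beta-a_{i\xi_i})$ near $x$. In both cases, the restriction of $f_\xi$ to a neighborhood of $x$ is determined by $\xi_1,\dots,\xi_i$.

Draw $\xi$ uniformly and fix the random choices of the method. Answer a query $x$ by disclosing $\xi_1,\xi_2,\dots$ up to the first $i$ with $a_{i\xi_i}(x)\le0$, or all of $\xi$ if there is no such $i$. This information determines the true answer. Treat the output as one more query.

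Given the history, the undisclosed symbols are independent and uniform. By (a), each newly disclosed symbol ends the current query with conditional probability at least $1/b$. Hence the expected number of disclosed symbols is at most $b(k+1)\le N/2$.

By Markov's inequality, with probability at least $1/2$ some symbol remains undisclosed. In that event, $a_{i\xi_i}(\hat x)\le0$ for some $i$, so $\hat x\notin U_\xi$. By (8), the error is then at least $\varepsilon$. Averaging over $\xi$ and the random choices proves property 3. □

**Theorem 5.1** (Optimality of the logarithmic rate) *There is an absolute constant $c>0$ with the following property. Let $\omega$ be regular, and let*
$$n=4(k+1),\qquad D=[-\tfrac12,\tfrac12]^n,\qquad L=\ln(2n).$$
*For every method, there is a $C^\infty$ function $f$ that is pseudo-convex and satisfies Condition A with modulus $\omega$ on all of $\mathbb R^n$, that satisfies (A3) with $\gamma=0$, and for which*
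$$\mathbb E f(\hat x)-f^*\ge c\,L\,\omega(1/L).$$

***Proof*** Here $|\cdot|=\|\cdot\|_\infty$. We use Lemma 5.1 with $S=\mathbb R^n$, $N=n$ and $b=2$. Label the two symbols by $\pm1$, and let $a_{i,\pm1}(x)=\pm x_i$. Put
$$w_\xi(x)=\frac1L\ln\sum_{i=1}^n\Bigl(e^{8L(x_i-\xi_i/2)}+e^{-8L(x_i-\xi_i/2)}\Bigr)-2 .$$
The minimum of $w_\xi$ is $-1$ and is attained at $\xi/2\in D$. Also, $w_\xi(x)\ge8|x-\xi/2|-2$. So $U_\xi$ is bounded and $\xi_ix_i>1/4$ on it, and the lemma applies with $\beta=1/8$. By property 2, $g(\xi/2)=0$, which gives (A3) with $\gamma=0$.

For every direction $d$,
$$|\langle\nabla w_\xi,d\rangle|\le8|d|,\qquad 0\le\langle\nabla^2w_\xi\,d,d\rangle\le64L|d|^2 .$$
Consequently, there is an absolute constant $C_0$ such that, for sufficiently small $\kappa$,
$$|\langle\nabla F_\xi,d\rangle|\le C_0|d|,\qquad|\langle\nabla^2F_\xi\,d,d\rangle|\le C_0L|d|^2 .$$
The first bound gives (2) for $F_\xi$ with modulus $2C_0t$. The second gives it with modulus $C_0Lt^2/2$. Thus $f_\xi=\varepsilon F_\xi$ satisfies Condition A with modulus $2C_0\varepsilon\min\{t,Lt^2\}$.

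Regularity implies $\omega(t)\ge L\omega(1/L)\min\{t,Lt^2\}$ for all $t$. It remains to take $\varepsilon=L\omega(1/L)/(2C_0)$ and use property 3. □

***Remark 5.1*** (Other feasible sets) The same bound holds on every compact convex set that maps affinely onto this cube, such as a simplex with $2^n$ vertices. Indeed, composition with the map preserves (A1)–(A3), and any method for the composed problem can be simulated on the cube.

The proof also applies to outputs outside the cube. For $\omega(t)=t^2$, consider the functions $n^{-2/p}f_\xi(n^{1/p}x)$ on the $\ell_p$ ball of radius $1/2$. They satisfy Condition A with $\tau(x,y)=\|x-y\|_p^2$ and $\mu=1$, and they force an error of order at least $k^{-2/p}/\log k$. So a dimension-free rate $O(1/k)$ is impossible for every $p>2$.

**Theorem 5.2** (No dimension-free rate for margins below 1) *There is an absolute constant $c>0$ with the following property. For every $0\le\rho<1$ and every $k$, there is a standard simplex $D\subset\mathbb R^n$ on which every method has*
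$$\mathbb E f(\hat x)-f^*\ge c\,(1-\rho)^2$$
*for some $C^\infty$ function $f$ that is pseudo-convex on $\mathbb R^n$ and satisfies*
$$\|g(x)\|_2\le1,\qquad\|g(x)-g(y)\|_2\le\|x-y\|_2,\qquad x,y\in D_\rho .$$

***Proof*** Put $s=(1-\rho)/4$, $b=\lceil1/s\rceil$, $N=2b(k+1)$ and $n=b^N$. Index the coordinates by $\zeta\in[b]^N$. Let $S=D_\rho$, and define
$$a_{ij}(x)=\sum_{\zeta:\,\zeta_i=j}x_\zeta-\frac1b\sum_\zeta x_\zeta,\qquad w_\xi(x)=\frac{1-x_\xi}{s}-1 .$$
Conditions (a) and (b) of Lemma 5.1 hold, and $S$ is bounded.

The coordinates of a point of $D_\rho$ sum to 1, and any subset of them has sum at least $-\rho$. On $U_\xi$, we have $x_\xi>1-s$. Therefore
$$a_{i\xi_i}(x)>1-s-\rho-\frac1b\ge2s ,$$
and (c) holds with $\beta=s$.

For sufficiently small $\kappa$, we have $\|\nabla F_\xi\|_2\le C_0/s$ and $\|\nabla^2F_\xi\|_2\le C_0/s^2$, with an absolute constant $C_0$. Take $\varepsilon=s^2/C_0$ and apply properties 2 and 3. □

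We can now combine the bounds. Let $e_k(\rho)$ be the supremum, over all dimensions and all sets $D$, of the least worst-case expected error that a method can guarantee under (A1)–(A3) with $k$ evaluations.

**Corollary 5.1** (The dimension-free minimax error) *Fix a regular modulus $\omega$ and a number $\gamma>0$. Then $e_k(\rho)\to0$ as $k\to\infty$ if and only if $\rho\ge1$. For each $\rho>1$,*
$$e_k(\rho)=\Theta\bigl((\log k)\,\omega(1/\log k)\bigr)\qquad(k\to\infty).$$
*In particular, $e_k(\rho)=\Theta(C/\log k)$ for $\omega(t)=Ct^2$. The implied constants for large $k$ depend only on $\rho$.*

***Proof*** For $\rho\ge1$, convergence follows from Theorem 4.2, since $K\omega(9/K)\to0$.

For $\rho>1$, use Theorem 4.1 with $K$ of order $\log k$, together with Theorem 5.1. By regularity, multiplying the argument of $\omega$ by a constant changes its value by at most a constant factor. The term containing $\gamma$ decays as a power of $k$. It is negligible because $(\log k)\,\omega(1/\log k)\ge\omega(1)/\log k$ for large $k$.

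For $\rho<1$, consider the functions of Theorem 5.2. They satisfy (A2) with modulus $t^2$ and (A3) with the bound $\sqrt2$. Distances in $D_\rho$ satisfy $|x-y|\le3$, and $t^2\le3\omega(t)/\omega(1)$ for $t\le3$. After multiplication by $\min\{\omega(1)/3,\gamma/\sqrt2\}$, these functions belong to the class. Their error is bounded below independently of $k$. □

## 6 Conclusions

We have determined what pseudo-convexity and Condition A guarantee over compact convex sets, uniformly in the norm and the dimension. A convergence rate exists exactly when these properties extend to $D+(D-D)$. With any larger margin, the optimal rate for a quadratic modulus is $1/\log k$, and a conditional gradient method attains it using feasible queries only. The gap between this rate and $O(1/k)$ shows how much is contributed by convexity, or by the quasar-convexity hypothesis of [4].

Two quantitative questions remain. We do not know the optimal rate at the critical margin $\rho=1$, where Theorems 4.2 and 5.1 do not match. We also do not know the best constant in front of $C/\log k$.
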